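\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ECE}{\operatorname{ECE}}
\newcommand{\Sem}[1]{\mathrm{Sem}_{#1}\text{-}\mathrm{ECE}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Second-Moment Proof of the Bias Bound\\ for Semantic-Sampling Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model's confidence can be estimated by sampling several answers and recording how often the most common one occurs, either in the same sample or in a fresh one. Wang et al.\ (2026) showed that both estimators are asymptotically unbiased, with a bias bounded by the smaller of an $n^{-1/2}$ term and an exponential term. We give a short proof that treats the two estimators together. The magnitudes of the two biases add up to the mean sampling error of the winning answer, so one variance computation gives the first term. Markov's inequality gives the second. The resulting bound implies the original one and removes its logarithmic dependence on the number of answers. The same identity gives the comparison of the two calibration errors on hard questions. That comparison is false under its printed hypotheses: we give counterexamples, and prove it under conditions that the original argument uses implicitly.
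\end{abstract}

\section{Introduction}

A model is calibrated if its confidence agrees with its rate of being correct. In open-ended question answering, the confidence itself often has to be estimated from samples. The Sem-ECE framework of Wang, Xiao, Jin, Yang, Hou and Shen~\cite{wang} sorts sampled answers into $K$ semantic classes and selects the most frequent class. The estimator $\mathrm{Sem}_1$ reports the frequency of that class among the $n$ samples that selected it. The estimator $\mathrm{Sem}_2$ reports its frequency among $m$ new samples.

The main guarantee of \cite{wang} is asymptotic unbiasedness. Its quantitative form \cite[Theorem~5.1]{wang} bounds the bias of either estimator by
\begin{equation}\label{eq:source}
\min\Big\{C\sqrt{\tfrac{\log 2K}{2n}},\ (K-1)e^{-n\Delta^2/(2p)}\Big\},
\end{equation}
where $C$ is a universal constant, and $\Delta$ and $p$ are the difference and the sum of the two largest class probabilities. The original proof has a case for each estimator and each term. It uses Hoeffding's lemma, a sub-Gaussian maximal inequality and Bernstein's inequality.

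We prove \eqref{eq:source} without these three tools. The two biases have opposite signs, and their magnitudes sum to the expectation of one coordinate of the sampling error, the coordinate of the winner. The \emph{whole} error vector has mean square at most $1/n$, so there is no maximum to control. This gives $C=1$ and also removes the logarithm. A classical one-line exponential moment then gives the second term. The complete proof is Section~\ref{sec:identity} together with Appendix~\ref{app:bias}. We also recover in full the bounds on expected calibration error (ECE) in \cite[Theorems~5.2--5.4]{wang}.

The remaining results \cite[Theorems~5.6 and~5.7]{wang} compare the two ECEs on low-margin questions. We do not prove them as printed, because they are false in that form (Section~\ref{sec:examples}). We prove their formulas after making the missing conditions explicit.

\section{Related Work}

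The framework, the statements and the Gaussian constants below come from \cite{wang}, and we know of no other proof of its theorems. We keep three of its steps: bounding each bias by the probability of a wrong selection, passing from confidence errors to binned ECE, and approximating the difference of the top two counts by a normal variable.

Our other ingredients are also classical. For \emph{estimating a largest mean}, bounds on an expected maximum by the root of a sum of variances go back to Arnold and Groeneveld~\cite{arnold} and Aven~\cite{aven}. Van Hasselt~\cite{hasselt} uses such a bound for the same-sample estimator, proves that the held-out estimator is biased downward, and conjectures a similar bound for it. The relation between the winner's curse and the regret of a selection, which lets us cover both estimators, is the basic inequality of empirical risk minimization written as an identity. Berman, Zhang and Zhao~\cite[Eq.~(5)]{berman} state it for randomized experiments.

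For \emph{plurality voting}, the exponent $(\sqrt{\pi_1}-\sqrt{\pi_2})^2$ is obtained by Chernoff's method in Nguyen et al.~\cite[Theorem~3.1]{nguyen}; see also Feng et al.~\cite{feng}, who compare it with the squared margin. We reproduce that calculation. It supplies the exponent in \eqref{eq:source}, whereas the Bernstein calculation in \cite[Appendix~A.1]{wang} ends at the weaker $n\Delta^2/(4p+1)$. Splitting a calibration error into over- and under-confidence is standard as well; see Berta et al.~\cite{berta}. Our contribution is the shorter route through these ideas and the correction of the low-margin comparison.

\section{Preliminaries}

\textbf{Classes and margins.}
A question $q\sim\mathcal Q$ has $K\ge2$ semantic classes with probabilities $\pi_1\ge\dots\ge\pi_K$ and correctness labels $Y(k)\in\{0,1\}$. (With one class, all estimation errors vanish.) We suppress the dependence on $q$. Class~$1$ is the population mode, and the oracle pair is $c^\star=\pi_1$, $a^\star=Y(1)$. Put
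\[
\Delta=\pi_1-\pi_2,\qquad p=\pi_1+\pi_2,\qquad \tilde m=2\tilde\lambda=\Delta\sqrt{n/p}.
\]
The low-margin regime is $\mathcal Q_{\rm low}=\{q:\tilde m^2<\log K\}$.

\textbf{Estimators.}
Let $\hat\pi_N$ and $\hat\pi_E$ be the empirical distributions of two independent i.i.d.\ samples from $\pi$, of sizes $n$ and $m$. Let $\hat z$ maximize $\hat\pi_N$, with a fixed rule for ties, and set
\[
\hat c_1=\hat\pi_N(\hat z),\qquad \hat c_2=\hat\pi_E(\hat z),\qquad \hat a=Y(\hat z),\qquad \bar a=\E\hat a .
\]
Unconditional expectations average over both the question and the samples.

\textbf{Binned calibration error.}
For equal-width bins $\mathcal I_1,\dots,\mathcal I_L$ partitioning $[0,1]$, with set of interior boundaries $\mathcal T$, let
\[
\ECE(c,a)=\sum_{\ell=1}^L\big|\E[(a-c)\one\{c\in\mathcal I_\ell\}]\big|.
\]
Write $\Sem i=\ECE(\hat c_i,\hat a)$ and $\ECE^\star=\ECE(c^\star,a^\star)$.

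\section{One Identity for Both Estimators}\label{sec:identity}

Compare the selected class with the mode, first in the sample and then in the population:
\[
j=\hat\pi_N(\hat z)-\hat\pi_N(1),\qquad s=\pi_1-\pi_{\hat z}.
\]
Both numbers lie in $[0,1]$, and both vanish when $\hat z=1$. Empirical frequencies are unbiased, and $\hat\pi_E$ is independent of $\hat z$ given $q$. Hence the means of $j$ and $s$ are the magnitudes of the two biases:
\begin{equation}\label{eq:biases}
\E[\hat c_1\mid q]-c^\star=\E[j\mid q],\qquad c^\star-\E[\hat c_2\mid q]=\E[s\mid q].
\end{equation}
In terms of the sampling error $D=\hat\pi_N-\pi$, the definitions add up to
\begin{equation}\label{eq:identity}
j+s=D_{\hat z}-D_1 .
\end{equation}

\section{Theoretical Analysis}

Section~\ref{sec:unbiased} states the main theorem and its consequence for ECE. Section~\ref{sec:low} gives the corrected low-margin comparison. Proofs follow in Appendix~\ref{app:proofs}.

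\subsection{Asymptotic Unbiasedness}\label{sec:unbiased}

Let
\[
V=\sqrt{\frac{1-1/K}{n}},\qquad B=(K-1)\exp\Big(-\frac{n\Delta^2}{2p}\Big).
\]

\begin{theorem}[Pointwise bias]\label{thm:bias}
For every question $q$, all $n,m\ge1$ and $i\in\{1,2\}$,
\[
\big|\E[\hat c_i\mid q]-c^\star\big|\le\min\{V,B\}.
\]
Moreover, $V$ bounds the sum of the two absolute biases.
\end{theorem}

Since $\log 2K=\log4+\log(K/2)\ge1+(1-2/K)$, we have $V\le\sqrt{\log(2K)/(2n)}$. Thus Theorem~\ref{thm:bias} implies \eqref{eq:source} with $C=1$. For the same reason, the next statement implies \cite[Theorems~5.2--5.4]{wang}.

\begin{theorem}[Binned ECE]\label{thm:ece}
The errors $\delta=\Pr(\hat a\ne a^\star)$ and $\varepsilon_i=\E|\hat c_i-c^\star|$ satisfy
\[
\delta\le\E B,\qquad
\varepsilon_1\le\E\min\Big\{V,\sqrt{\tfrac{\pi_1(1-\pi_1)}n}+B\Big\},\qquad
\varepsilon_2\le\E\Big[\sqrt{\tfrac{\pi_1(1-\pi_1)}m}+B\Big].
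\]
For every $\eta>0$,
\[
|\Sem i-\ECE^\star|\le\delta+\varepsilon_i+2\big\{\varepsilon_i/\eta+\Pr(\dist(c^\star,\mathcal T)\le\eta)\big\}.
\]
If $c^\star$ has a density bounded by $M$, the last term can be replaced by $4\sqrt{2M(L-1)\varepsilon_i}$. For a fixed population with $\Delta>0$ and $c^\star\notin\mathcal T$ almost surely, $\Sem i\to\ECE^\star$ as $n,m\to\infty$.
\end{theorem}

\subsection{ECE Comparison in the Low-Margin Regime}\label{sec:low}

A fixed question with $\Delta>0$ eventually leaves $\mathcal Q_{\rm low}$. We therefore allow the population, and also $m$, to depend on $n$.

\textbf{Bias expansion.}
With $\varphi$ and $\Phi$ the standard normal density and distribution function, the constants of \cite{wang} are
\[
S(\lambda)=2\lambda\Phi(-2\lambda),\quad J(\lambda)=\varphi(2\lambda)-S(\lambda),\quad g_A=J+S,\quad g_B=J-S.
\]
Let $\tilde\lambda^\star\approx0.306$ be the first positive zero of $g_B$. Let $\tau=\Pr(\hat z\ge3\mid q)$ be the probability that neither of the two leading classes is selected.

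\begin{theorem}[Uniform bias expansion]\label{thm:expansion}
There is a universal sequence $\rho_n\to0$ such that, for every question, both
\[
\sqrt n\,\E[j\mid q]-\sqrt p\,J(\tilde\lambda)
\qquad\text{and}\qquad
\sqrt n\,\E[s\mid q]-\sqrt p\,S(\tilde\lambda)
\]
lie in the interval $[-\rho_n,\ \rho_n+\sqrt{2\tau}\,]$.
\end{theorem}

\textbf{Two conditions.}
Define the under-confidence of estimator $i$ by
$U_i=\sum_\ell\big(\E[(\hat a-\hat c_i)\one\{\hat c_i\in\mathcal I_\ell\}]\big)^+$.
Since $|x|=-x+2x^+$,
\begin{equation}\label{eq:under}
\Sem i=\E\hat c_i-\bar a+2U_i .
\end{equation}
We use the conditions
\[
\text{(O)}\quad U_1,U_2=o(n^{-1/2}),\qquad\qquad \text{(T)}\quad \E\tau\to0 .
\]
Both are implicit in \cite{wang}. Its Appendix~A.6 replaces $\Sem i$ by $\E\hat c_i-\bar a$, which at the required precision is (O). Its Appendix~A.5 asserts $\tau=o(n^{-1/2})$ uniformly, which is stronger than (T). Neither follows from the hypotheses stated there, but both can be checked on the population.

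\begin{proposition}[Sufficient conditions]\label{prop:conditions}
We have $\tau=0$ if $K=2$, and $(\pi_1-\pi_3)\tau\le n^{-1/2}$ if $K\ge3$. The probability $\beta_i$ that $\hat c_i$ and $c^\star$ lie in different bins satisfies, for every $\eta>0$,
\begin{equation}\label{eq:cross}
\beta_i\le\Pr(\dist(c^\star,\mathcal T)\le\eta)+(2/n+1/m)/\eta^2 .
\end{equation}
If $\E[c^\star-\hat a\mid c^\star\in\mathcal I_\ell]\ge n^{-1/2}$ for every bin of positive probability, then $U_i\le2\beta_i$.
\end{proposition}

In particular, (O) follows from over-confidence in each bin together with the bin stability $\beta_i=o(n^{-1/2})$ that is used throughout \cite[Section~5.2]{wang}.

\begin{theorem}[Direct ECE gap, corrected]\label{thm:gap}
Under \textup{(O)} and \textup{(T)},
\begin{equation}\label{eq:gap}
\Sem1-\Sem2=\frac1{\sqrt n}\,\E\big[\sqrt p\,g_A(\tilde\lambda)\big]+o(n^{-1/2}).
\end{equation}
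More precisely, under \textup{(T)}, formula \eqref{eq:gap} holds if and only if $U_1-U_2=o(n^{-1/2})$. If only $U_2=o(n^{-1/2})$ is assumed, it holds with $\ge$ in place of $=$. The gap is then positive for large $n$, provided the population is supported in $\mathcal Q_{\rm low}$ and $\liminf\E[1/K]>0$.
\end{theorem}

\textbf{Oracle ECE distance.}
The argument in \cite[Appendix~A.7]{wang} also treats
$\alpha=\E c^\star-\bar a-\ECE^\star$
as zero. If no bin of the oracle pair is under-confident, then $\alpha=\E a^\star-\bar a$, the change in accuracy caused by wrong selections. At low margins this can be of constant order.

\begin{theorem}[Oracle ECE distance, corrected]\label{thm:oracle}
Under \textup{(O)}, \textup{(T)} and $\alpha=o(n^{-1/2})$,
\begin{equation}\label{eq:oracle}
|\Sem1-\ECE^\star|-|\Sem2-\ECE^\star|=\frac1{\sqrt n}\,\E\big[\sqrt p\,g_B(\tilde\lambda)\big]+o(n^{-1/2}).
\end{equation}
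This is positive for large $n$ if $\sup_{n,q}\tilde\lambda<\tilde\lambda^\star$ and $\liminf\E[1/K]>0$.
\end{theorem}

\section{Counterexamples}\label{sec:examples}

None of the three added conditions can simply be deleted. Take $L=10$, $m=n$ large, and questions with class probabilities
\[
(x+1/n,\ x-1/n,\ 1-2x),\qquad x\in\{1/3,\ 0.35,\ 0.45\}.
\]
The mode is unique, $\tilde\lambda\to0$, and $c^\star$ stays a fixed distance from $\mathcal T$. In each example $\E c^\star-\bar a$ has a positive limit, so all hypotheses of \cite[Theorems~5.6 and~5.7]{wang} hold. Deleting the terms $\pm1/n$, with class~1 as the designated mode, gives fixed populations with the same limits.

By \eqref{eq:cross}, $\beta_i=O(1/n)$. For $x\in\{0.35,0.45\}$, Proposition~\ref{prop:conditions} gives $\tau\to0$. For these two values, Theorem~\ref{thm:expansion} gives $\sqrt n\,\E[\hat c_1-\hat c_2\mid q]\to\sqrt{2x}\,\varphi(0)$, and by the central limit theorem each leading class is selected with probability tending to $1/2$.

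\textbf{Without (O), the gap can be negative.}
With probability $3/4$, let $x=0.45$ and let class~1 be the only correct class. Otherwise let $x=0.35$ with no correct class. Then (T) holds and $\E c^\star-\bar a\to0.425-0.375>0$. The bin containing $0.45$ has accuracy tending to $1/2$, so raising confidence there lowers the ECE. In the bin containing $0.35$ it raises the ECE. Therefore
\[
\sqrt n\,(\Sem1-\Sem2)\to\big(\tfrac14\sqrt{0.7}-\tfrac34\sqrt{0.9}\big)\varphi(0)<0 .
\]

\textbf{Without (T), the constant can be wrong.}
Let $x=1/3$ with no correct class. Then $U_1=U_2=0$, and the gap is $\E D_{\hat z}=\E\max_kD_k+O(1/n)$. The vector $\sqrt nD$ has bounded second moment and converges in law to $(G_k-\bar G)_{k\le3}/\sqrt3$, where the $G_k$ are independent standard normals with average $\bar G$. The range of three numbers is half the sum of their pairwise distances. By symmetry, $\E\max_kG_k=\frac34\E|G_1-G_2|=3\varphi(0)/\sqrt2$. So $\sqrt n$ times the gap tends to $\sqrt{3/2}\,\varphi(0)$, while \eqref{eq:gap} predicts $\sqrt{2/3}\,\varphi(0)$.

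\textbf{Without the condition on $\alpha$, the oracle comparison can reverse.}
Let $x=0.45$. With probability $1/2$ let class~2 be the only correct class, and otherwise let no class be correct. Then $a^\star=0$ and $\bar a\to1/4$, and (O) and (T) hold by Proposition~\ref{prop:conditions}. Both estimated ECEs tend to $0.2$, while $\ECE^\star\to0.45$. The left side of \eqref{eq:oracle} is therefore eventually $\Sem2-\Sem1$, which is negative by Theorem~\ref{thm:gap}.

\section{Conclusion}

The biases of $\mathrm{Sem}_1$ and $\mathrm{Sem}_2$ are two parts of one quantity, the mean sampling error of the selected answer. Bounding that quantity directly shortens the proof of asymptotic unbiasedness and gives a rate independent of the number of classes. The held-out estimator never reports higher confidence on average. This lowers the calibration error when every bin is over-confident, but over-confidence on average is not enough.

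\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Fix $q$. By \eqref{eq:biases}, the absolute biases are $\E j$ and $\E s$. By \eqref{eq:identity}, $\E D_1=0$ and Cauchy--Schwarz,
\begin{equation}\label{eq:variance}
\E j+\E s=\E D_{\hat z}\le\Big(\sum_k\E D_k^2\Big)^{1/2}=\Big(\frac{1-\sum_k\pi_k^2}{n}\Big)^{1/2}\le V .
\end{equation}

Each of $\E j$ and $\E s$ is also at most $\Pr(\hat z\ne1)$, which is zero if $\pi_2=0$. Otherwise let $t=\sqrt{\pi_1/\pi_2}\ge1$ and $n_k=n\hat\pi_N(k)$. For $k\ge2$, the event $\hat z=k$ forces $t^{n_k-n_1}\ge1$, so
\begin{align*}
\Pr(\hat z=k)\le\E\,t^{n_k-n_1}
&=\big(1+\pi_k(t-1)+\pi_1(t^{-1}-1)\big)^n\\
&\le\big(1-(\sqrt{\pi_1}-\sqrt{\pi_2})^2\big)^n\le e^{-n\Delta^2/(2p)}.
\end{align*}
The last two steps use $\pi_k\le\pi_2$ and $(\sqrt{\pi_1}+\sqrt{\pi_2})^2\le2p$. Summing over $k\ge2$ gives $\Pr(\hat z\ne1)\le B$. \qed

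\subsection{Proof of Theorem~\ref{thm:ece}}

Given $q$, outside an event of probability at most $B$ we have $\hat a=a^\star$, $\hat c_1=\hat\pi_N(1)$ and $\hat c_2=\hat\pi_E(1)$. On that event each error is at most $1$. The mean absolute deviation of a binomial proportion is at most its standard deviation, which gives the three bounds involving $B$. The bound by $V$ follows from $|\hat c_1-c^\star|\le\|D\|_2$ and \eqref{eq:variance}. Now average over $q$.

For the binning step we follow \cite{wang}. We have $\ECE(c,a)=\|\E v(c,a)\|_1$, where $v_\ell(c,a)=(a-c)\one\{c\in\mathcal I_\ell\}$, and
\[
\|v(\hat c_i,\hat a)-v(c^\star,a^\star)\|_1\le|\hat a-a^\star|+|\hat c_i-c^\star|+2\cdot\one\{\text{the bins differ}\}.
\]
The bins can differ only if $|\hat c_i-c^\star|>\eta$ or $\dist(c^\star,\mathcal T)\le\eta$. Taking expectations and applying Markov's inequality gives the ECE bound. Under the density assumption the second event has probability at most $2M(L-1)\eta$, and we take the infimum over $\eta$.

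Finally, if $\Delta>0$ almost surely, the conditional errors tend to zero and are bounded by $1$. Hence $\delta,\varepsilon_i\to0$ by dominated convergence. Let $n,m\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:expansion}}

We use two standard facts \cite[Chapter~2]{vaart}. First, if each row of a triangular array consists of $n$ i.i.d.\ centered vectors, bounded uniformly over the array, with covariance tending to $\Sigma$, then $n^{-1/2}$ times the row sum converges in law to $\mathcal N(0,\Sigma)$. Second, convergence in law with bounded second moments implies convergence of means.

\paragraph{Reduction to two classes.}
Fix $q$ and put
\[
T=\sqrt n\,(D_2-D_1),\qquad d=\sqrt n\,\Delta,\qquad F=\{T>d\}\cup\{\hat z=2\}.
\]
Since $T-d=\sqrt n\,(\hat\pi_N(2)-\hat\pi_N(1))$, on $F$ we have $T\ge d$ and $\hat z\ne1$. Consequently
\[
\sqrt n\,j\ge(T-d)\one_F\ge0,\qquad \sqrt n\,s\ge d\,\one_F\ge0,
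\]
and the first inequality in each chain is an equality when $\hat z\le2$. By \eqref{eq:identity} and \eqref{eq:variance},
\begin{equation}\label{eq:square}
\E(j+s)^2\le2\,\E\|D\|_2^2\le2/n .
\end{equation}
So the mean loss in either inequality is at most $\sqrt n\,\E[(j+s)\one\{\hat z\ge3\}]\le\sqrt{2\tau}$.

\paragraph{Normal approximation.}
For $G\sim\mathcal N(0,p)$, direct integration gives
\[
\E(G-d)^+=\sqrt p\,J(\tilde\lambda),\qquad d\Pr(G>d)=\sqrt p\,S(\tilde\lambda).
\]
It remains to show that $\E[(T-d)\one_F]$ and $d\Pr(F)$ differ from these two numbers by $o(1)$, uniformly in $K$ and $\pi$. If not, one difference stays bounded away from zero along some sequence of distributions with $n\to\infty$. Pass to a subsequence on which $p\to p_0\in[0,1]$ and $d\to d_0\in[0,\infty]$.

We have $\E T^2=p-\Delta^2\le p$, so all four numbers lie between $0$ and $\min\{\sqrt p,\,p/d\}$. They therefore tend to zero if $p_0=0$ or $d_0=\infty$. In the remaining case $\Delta\to0$, so both $T$ and $G$ converge in law to $\mathcal N(0,p_0)$. This law has no atom at $d_0$, and $\{T>d\}\subseteq F\subseteq\{T\ge d\}$. Since second moments are bounded, the corresponding expectations have equal limits. In every case we reach a contradiction. \qed

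\subsection{Proof of Proposition~\ref{prop:conditions}}

We have $s\ge(\pi_1-\pi_3)\one\{\hat z\ge3\}$ and $\E[s\mid q]\le n^{-1/2}$, which gives the bound on $\tau$. By \eqref{eq:variance}, $\E(\hat c_1-c^\star)^2\le1/n$. Conditioning on $(q,\hat z)$ and using \eqref{eq:square} gives $\E(\hat c_2-c^\star)^2\le1/(4m)+2/n$. Chebyshev's inequality now yields \eqref{eq:cross}.

Under the last hypothesis, Theorem~\ref{thm:bias} shows that $\E[(\hat a-\hat c_i)\one\{c^\star\in\mathcal I_\ell\}]\le0$ for every $\ell$. Replacing $c^\star$ by $\hat c_i$ in the indicators changes at most two integrands, each by at most $1$, and only when the bins differ. Hence $U_i\le2\beta_i$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

By \eqref{eq:biases} and \eqref{eq:under},
\[
\Sem1-\Sem2=\E(j+s)+2(U_1-U_2).
\]
Averaging Theorem~\ref{thm:expansion} over $q$ gives
\[
-2\rho_n\le\sqrt n\,\E(j+s)-\E\big[\sqrt p\,g_A(\tilde\lambda)\big]\le2\rho_n+2\sqrt{2\,\E\tau}.
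\]
Together with $U_1\ge0$, these two displays prove the equality, the equivalence and the lower bound. On $\mathcal Q_{\rm low}$ we have $p\ge2/K$ and $g_A(\tilde\lambda)=\varphi(\tilde m)\ge\varphi(0)/\sqrt K$. Thus $\sqrt p\,g_A(\tilde\lambda)\ge1/(2K)$, which gives positivity. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

By \eqref{eq:biases} and \eqref{eq:under},
\[
\Sem1-\ECE^\star=\E j+\alpha+2U_1,\qquad \Sem2-\ECE^\star=-\E s+\alpha+2U_2 .
\]
Since $j,s\ge0$, the left side of \eqref{eq:oracle} equals $\E j-\E s+o(n^{-1/2})$. Theorem~\ref{thm:expansion} and (T) give the formula. For positivity, $g_B$ is continuous with $g_B(0)>0$, so it has a positive minimum on $[0,\sup_{n,q}\tilde\lambda]$, and $\sqrt p\ge1/K$. \qed

\end{document}
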